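\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Inf}{\mathit{Inf}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A Superpolynomial Gap between Complementation\\ and Determinization into Rabin Automata}
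\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For B\"uchi, parity, Rabin and Streett automata, complementation and determinization have the same state complexity up to a constant factor in the exponent. Cai and Zhang asked whether this holds for every type of $\omega$-automata. We show that it does not, and we bound the extent of the failure. We consider automata whose transitions carry sets of colors, under any nonempty Muller condition that rejects the empty set of colors. For $n\ge2$ states, let $C(n)$ be the worst-case cost of complementation into B\"uchi automata and $D(n)$ that of determinization into Rabin automata. First, $M(n)\le C(n)\le M(n)^{18}$ for every such condition, where $M(n)$ is the size of a canonical fooling set. Second, there is a family of conditions, indexed by fifth powers $k$, with $C(n)=2^{\Theta(nk)}$ but $D(n)=2^{\Omega(nk\lg k)}$ for $\lg n\le k^{1/5}$. Thus $D$ can be as large as $C^{\Omega(\lg\lg C)}$. Third, $D(n)\le 2^{O(\lg^4C(n))}$ for every such condition. All constants are independent of the condition.
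\end{abstract}

\section{Introduction}
\label{sec:introduction}

One way to complement an automaton is to determinize it and dualize its acceptance condition. This does more than is required, since a complementary automaton may be nondeterministic. One would therefore expect direct constructions to save many states.

For the familiar types of automata they do not. Both operations cost $2^n$ states on finite words and $2^{\Theta(n\lg n)}$ states for B\"uchi automata. After settling the complexity of Streett complementation~\cite{CZ11a,CZ11b}, Cai and Zhang showed that determinization into Rabin automata matches complementation, at the granularity of $2^{\Theta(\cdot)}$, for generalized B\"uchi, parity, Rabin and Streett automata~\cite{CZ12}. They asked whether the two operations always ``walk hand in hand'', or whether some type of $\omega$-automata is considerably harder to determinize than to complement.

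The known tight bounds were obtained one type at a time, each with its own rankings and its own family of hard words. To answer the question, we first determine the cost of complementation for a general acceptance condition.

\paragraph{Related Work.}
For B\"uchi automata the bound $2^{\Theta(n\lg n)}$ is due to Michel~\cite{Mic88} and Safra~\cite{Saf88}. Finer estimates give about $(0.76n)^n$ states for complementation~\cite{Yan06,Sch09a} and about $(1.65n)^n$ for determinization~\cite{Sch09b,CZd09}. These differ, but are polynomially related. Tight bounds on complementation are also known for generalized B\"uchi~\cite{Yan06}, Rabin~\cite{CZL09} and parity automata~\cite{CZ11b,SV14}. For Streett automata with $k$ pairs of sets of states, both operations cost $2^{\Theta(n\lg n+nk\lg k)}$ when $k=O(n)$ and $2^{\Theta(n^2\lg n)}$ when $k=\omega(n)$~\cite{CZ11a,CZ11b,CZ12}. For arbitrary conditions on $k$ colors, Havlena, Leng\'al and \v{S}mahl\'ikov\'a give a complementation with $O(n^{2^k}(0.76nk)^{n2^k})$ states, and better bounds for several subclasses~\cite{HLS24}. We know of no earlier bound that is tight for each condition separately, and of no earlier superpolynomial separation of the two worst-case costs.

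\paragraph{Fooling Sets and Saturation.}
Michel's scheme~\cite{Mic88,Lod99} asks for many finite words, each of which is rejected when repeated forever, while any two of them are accepted when mixed. The $Q$-words of~\cite{CZ11a} are such a family. Their essential property is that they describe colored graphs with no accepting cycle, while the union of any two has one. For any acceptance condition, the \emph{edge-maximal} graphs with no accepting cycle have this property automatically. They are called saturated graphs in the theory of universal graphs for games~\cite{CFGO22}, from which we borrow the notion. We show that saturated graphs on $n$ vertices form a fooling set, and that saturated graphs on $2n$ vertices encode the states of a complementary automaton. The construction combines B\"uchi's Ramsey argument~\cite{Buc62} with Conway's factors~\cite{Con71}. For the B\"uchi condition it is close to that of~\cite{BLO12}.

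\paragraph{Deterministic Lower Bounds.}
A standard way to bound a deterministic Rabin automaton from below is to show that incompatible cycles occupy disjoint sets of states. This is how chromatic numbers are used in~\cite{Cas22,CCL22}. Disjointness alone cannot give our separation, because it also holds in a nondeterministic complementary automaton. We add the observation that a small deterministic automaton is kept strongly connected by a few of its letters. The resulting gain is amplified by a lexicographic product of conditions, an operation studied for games in~\cite{CO22}.

\paragraph{Our Results.}
We consider automata whose transitions carry sets of colors. The acceptance condition is any nonempty family $\calF$ of nonempty sets of colors. Alphabets are unrestricted and parallel transitions are allowed. Let $C(n)$ be the number of states needed to complement $n$-state automata with condition $\calF$ into B\"uchi automata. Let $D(n)$ be the number needed to determinize them into Rabin automata, and $M(n)$ the number of saturated graphs on $n$ vertices. For $n\ge2$ we prove the following, with constants that do not depend on $\calF$.
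\begin{enumerate}
\item $M(n)\le C(n)\le M(n)^{18}$ (Theorem~\ref{thm:complementation}). So Michel's scheme is tight, at the granularity of $2^{\Theta(\cdot)}$, for every such condition.
\item For $k=d^5$ and $n\le2^d$, an explicit condition on $kd^2$ colors has $C(n)=2^{\Theta(nk)}$ and $D(n)\ge(d/2)^{nk}=2^{\Omega(nk\lg k)}$ (Theorem~\ref{thm:gap}). The lower bound holds for any number of Rabin pairs, and also for deterministic Streett and parity automata. A gap of the same order remains when colors are placed on states (Corollary~\ref{cor:states}).
\item $D(n)\le2^{O(\lg^4C(n))}$. If $\calF$ is closed under union, then $D(n)\le C(n)^{O(1)}$ (Theorem~\ref{thm:determinization}).
\end{enumerate}
The second result answers the question of~\cite{CZ12} for the output types used there. A deterministic Rabin automaton for a language is a deterministic Streett automaton for its complement, and a B\"uchi automaton is a Streett automaton. So the gap is one between deterministic and nondeterministic complements of the same type. It does not extend to deterministic automata with unrestricted Muller acceptance on transitions (see Section~\ref{sec:conclusion}).

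Independence from $\calF$ is essential in these statements. If $\calF$ is held fixed, both costs are $2^{\Theta(n\lg n)}$. As with Streett automata, the question concerns conditions that grow.

\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} fixes terminology. Section~\ref{sec:complementation} determines the cost of complementation, Section~\ref{sec:lower-bound} proves the separation, and Section~\ref{sec:upper-bound} limits its size. Section~\ref{sec:conclusion} discusses what remains open. The appendix contains an adaptation of Safra's construction that is used in Section~\ref{sec:upper-bound}.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Acceptance Conditions.}
We write $[1..k]$ for $\{1,\dots,k\}$ and $\lg$ for the binary logarithm. Let $\Gamma$ be a finite set of \emph{colors}. A \emph{condition} is a nonempty family $\calF\subseteq2^\Gamma$ with $\emptyset\notin\calF$. Its members are \emph{accepting}, and the other subsets of $\Gamma$ are \emph{rejecting}. An automaton whose acceptance rule allows the empty set can be brought into this form by putting one extra color on all transitions.

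The \emph{width} $w\ge1$ of $\calF$ is the largest number of accepting sets that can be chosen so that every union of two or more of them is rejecting.

\paragraph{Automata and Runs.}
An \emph{$\calF$-automaton} is a tuple $\calA=\langle\Sigma,Q,Q_0,\Delta\rangle$ with a finite alphabet $\Sigma$, a finite set of states $Q$, initial states $Q_0\subseteq Q$, and transitions $\Delta\subseteq Q\times\Sigma\times2^\Gamma\times Q$. The third component of a transition is its \emph{label}. A \emph{run} $\varrho$ on $\alpha\in\Sigma^\omega$ is a sequence of consecutive transitions that starts in $Q_0$ and reads $\alpha$. Let $\Inf(\varrho)$ be the set of colors that occur infinitely often on it. The word is accepted if $\Inf(\varrho)\in\calF$ for some run $\varrho$.

Output automata have acceptance on transitions. A B\"uchi automaton accepts a run that visits a given set of transitions infinitely often. A Rabin automaton has a list of pairs of such sets, and accepts a run that, for some pair, visits the first set infinitely often and the second finitely often. Streett acceptance is the negation of Rabin acceptance. An automaton is \emph{union-closed} if a run is accepting whenever its set of recurring transitions is the union of those of two accepting runs. B\"uchi and Streett automata are union-closed. Deterministic automata are assumed complete.

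We let $C(n)$ be the least $N$ such that every $n$-state $\calF$-automaton has a complementary B\"uchi automaton with at most $N$ states. We define $D(n)$ in the same way for equivalent deterministic Rabin automata. The condition $\calF$ is left implicit.

\paragraph{Graphs.}
A \emph{graph} on $V$ is a set $g\subseteq V\times2^\Gamma\times V$ of labeled edges. We write $g(p,q)$ for the family of labels of edges from $p$ to $q$. The label of a walk is the union of the labels of its edges. Graphs on $V$ form a finite monoid under
\[
gh=\{(p,X\cup Y,r)\mid (p,X,q)\in g\text{ and }(q,Y,r)\in h\text{ for some }q\},
\]
with identity $\one=\{(p,\emptyset,p)\mid p\in V\}$. The product distributes over union, so there is a largest graph $z$ with $xz\subseteq y$. We call it the \emph{residual} $x^{-1}y$. Note that $(xg)^{-1}y=g^{-1}(x^{-1}y)$.

A graph is \emph{rejecting} if all its closed walks have rejecting labels. Two rejecting graphs are \emph{incompatible} if their union is not rejecting. We identify a graph on one vertex with a family of subsets of $\Gamma$. The product of families is commutative.

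\paragraph{Limit Graphs.}
Fix $\calA$ and a word $\alpha$. Let $S_t$ be the set of states reachable after $t$ letters, and let $g_t$ be the graph on $Q$ formed by the transitions that leave $S_t$ on the letter $\alpha(t)$. An automaton that stores $S_t$ can compute $g_t$ and $S_{t+1}$ from the letter. Put $g[s,t)=g_s\cdots g_{t-1}$. By Ramsey's theorem there are times $t_0<t_1<\cdots$ and a graph $e$ with $g[t_i,t_j)=e$ for all $i<j$. We call $e$ a \emph{limit graph} of $\alpha$. It satisfies $ee=e$, so the label of any closed walk of $e$ is the label of a loop. We use two facts.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} If $A\in e(v,v)$, then some run on $\alpha$ has $\Inf(\varrho)=A$. Indeed $v\in S_{t_0}$, and each interval from $t_i$ to $t_{i+1}$ has a path from $v$ to $v$ with label $A$.
\item\label{L2} If $H$ is rejecting and there are times $s_0<s_1<\cdots$ with $g[s_i,s_{i+1})\subseteq H$ for all $i$, then $\alpha$ is rejected. Indeed a run induces an infinite walk in $H$, and the recurring colors of this walk form the label of a closed walk.
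\end{enumerate}
In particular, $\alpha$ is rejected if and only if $e$ is rejecting.

\section{Complementation}
\label{sec:complementation}

We first define saturated graphs and establish their counting properties. Both bounds on complementation then follow quickly.

\begin{definition}[Saturated Graph]
A graph on $V$ is \emph{saturated} if it is maximal under inclusion among the rejecting graphs on $V$. The number of saturated graphs on $[1..n]$ is denoted by $M(n)$.
\end{definition}

Every rejecting graph extends to a saturated one, and incompatible graphs have no common saturated extension. A saturated graph on one vertex is a maximal union-closed family of rejecting sets. We call it a \emph{saturated family}.

\begin{example}[$Q$-Rankings]
Let $\calF$ consist of the nonempty sets $X\subseteq\{a_1,b_1,\dots,a_k,b_k\}$ such that $a_i\in X$ implies $b_i\in X$. A $Q$-ranking of~\cite{CZ11a} orders the vertices linearly and gives each vertex a permutation $\pi$ of $[1..k]$. Join higher vertices to lower ones by edges labeled $\{b_1,\dots,b_k\}$, and give each vertex the $k$ loops $\{a_{\pi(i)}\}\cup\{b_{\pi(j)}\mid j>i\}$. The arguments of~\cite[Lemmas~1 and~2]{CZ11a} show that these graphs are rejecting and pairwise incompatible. Hence $M(n)\ge n!\,(k!)^n$.
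\end{example}

\begin{lemma}[Saturation]
\label{lem:saturation}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A saturated graph $H$ satisfies $\one\subseteq H=HH$. Distinct saturated graphs are incompatible.
\item $M(a+b)\ge M(a)M(b)$ and $M(n)\ge(n!)^w$.
\item $M(2n)\le M(n)^{15}$ for $n\ge2$.
\item There are at most $M(2n)$ pairs $(H,x^{-1}H)$ in which $H$ and $x$ are graphs on $[1..n]$ and $H$ is saturated.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding the edges of $\one$ or of $HH$ creates no new label of a closed walk, except possibly $\emptyset$, which is rejecting. Both claims now follow from maximality.

(b) Place a saturated graph on $a$ vertices beside one on $b$ vertices. The result is rejecting, and different choices are incompatible by (a). This gives the first inequality, and shows that $M$ is nondecreasing.

Next let $A_1,\dots,A_w$ attain the width. Given linear orders $<_1,\dots,<_w$ on the vertices, take all edges $(p,A_i,q)$ with $p<_iq$. A closed walk uses at least two of the labels, so this graph is rejecting. The union of the graphs for two different tuples of orders has a cycle of length two labeled by some $A_i$. So the $(n!)^w$ graphs are pairwise incompatible.

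(c) We claim that the subgraph $H[U]$ induced on $U$ by a saturated graph $H$ is saturated. Let $f$ be an edge on $U$ such that $H[U]\cup\{f\}$ is rejecting. In a closed walk of $H\cup\{f\}$ that uses $f$, each stretch between consecutive uses of $f$ can be replaced by one edge with the same label, by (a). This gives a closed walk of $H[U]\cup\{f\}$. Hence $H\cup\{f\}$ is rejecting, and $f\in H$.

Now divide $2n$ vertices into at most six blocks of size at most $\lfloor n/2\rfloor$. A saturated graph is determined by the subgraphs induced on the at most $15$ unions of two blocks, and each of these is saturated.

(d) Let $y=x^{-1}H$, and take two copies $V,V'$ of the vertex set. Draw $H$ inside $V$, draw $x$ from $V$ to $V'$, and draw $y$ from $V'$ to $V$. Since $xy\subseteq H$, this graph is rejecting. Let $\hat H$ be a saturated extension. It induces $H$ on $V$, because $H$ is maximal. Its part $y'$ from $V'$ to $V$ contains $y$, and satisfies $xy'\subseteq H$ by (a). So $y'=y$, and $\hat H$ determines the pair.
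\end{proof}

\begin{theorem}
\label{thm:complementation}
For every condition and every $n\ge2$,
\[
M(n)\ \le\ C(n)\ \le\ 2^{n+1}M(2n)\ \le\ M(n)^{18}.
\]
The lower bound holds for complementation into any union-closed automata.
\end{theorem}

\begin{proof}
For the lower bound, let $\calA$ have $n$ states, all initial. Its letters are the saturated graphs, and the transitions on a letter are its edges. Each word $H^\omega$ is rejected by~\ref{L2}. If $H\ne H'$, then $H\cup H'$ has a closed walk with an accepting label. On any word containing both letters infinitely often, a run can repeat this walk forever, waiting on the loops of $\one$ until the next edge is available. So all such words are accepted.

Let $\calC$ be a union-closed complement of $\calA$. For each $H$ choose an accepting run of $\calC$ on $H^\omega$ and a state $s_H$ that recurs on it. Suppose that $s_H=s_{H'}$ with $H\ne H'$. Follow the first run to this state. Then alternate between two closed walks that use exactly the recurring transitions of the two runs. The resulting run is accepting, and it reads both $H$ and $H'$ infinitely often, a contradiction. So $\calC$ has at least $M(n)$ states.

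For the upper bound, let $\calA$ be any $n$-state $\calF$-automaton. A word is rejected if and only if there are a saturated graph $H$ and times $s_0<s_1<\cdots$ with $g[s_i,s_{i+1})\subseteq H$ for all $i$. One direction is~\ref{L2}. For the other, extend a limit graph to a saturated graph.

The complementary automaton stores $S_t$, and at some time guesses $H$. From then on it also stores $H$ and the residual $y=x^{-1}H$, where $x$ is the product of the graphs read in the current interval. Initially $y=H$. On reading $g_t$ it may replace $y$ by $g_t^{-1}y$. If $g_t\subseteq y$, that is, if $xg_t\subseteq H$, it may instead end the interval by an accepting transition that resets $y$ to $H$. By Lemma~\ref{lem:saturation}(d) it has at most $2^n(1+M(2n))$ states.

The last inequality follows from Lemma~\ref{lem:saturation}(b,c) and $2^{n+1}\le(n!)^3$.
\end{proof}

\section{Lower Bound for Determinization}
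\label{sec:lower-bound}

We start from a condition that has only two saturated families, but that a deterministic Rabin automaton cannot check with few states. We then stack $k$ copies of it. On each of $n$ tracks and at each of $k$ levels, a complementary automaton pays for a choice between two families, while a deterministic automaton pays a factor that can be made arbitrarily large. Theorem~\ref{thm:complementation} lets us verify that no other automaton with this condition is much harder to complement.

\begin{definition}[Grid Condition]
Let $d\ge3$. A subset of the grid $\bbZ_d\times\bbZ_d$ is \emph{ragged} if it is neither a union of rows nor a union of columns. The condition $\calG_{d,k}$ has the colors $[1..k]\times\bbZ_d\times\bbZ_d$, where the first coordinate is called the \emph{level}. A set of colors is accepting if it is nonempty and its part on the highest level that it meets is ragged.
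\end{definition}

The empty set and the full grid are not ragged. If $X$ is a nonempty proper union of rows and $Y$ is a nonempty proper union of columns, then $X\cup Y$ is ragged. Hence $\calG_{d,1}$ has exactly two saturated families: the unions of rows and the unions of columns. We write $M_k(n)$ for $M(n)$ under $\calG_{d,k}$.

\begin{lemma}[Few Saturated Graphs]
\label{lem:few}
$2^{nk}\le M_k(n)\le2^{nk}\,n!\,(k+1)^n\,(2n)^{2nd^4}$.
\end{lemma}

\begin{proof}
Choose rows or columns at each level, and take all sets whose part on each level is a union of lines of the chosen kind. This gives $2^k$ pairwise incompatible rejecting graphs on one vertex. The lower bound follows from Lemma~\ref{lem:saturation}(b).

For the upper bound we first show that
\begin{equation}
\label{eq:one-level}
M_1(r)\le(2r)^{rd^4}.
\end{equation}
A set is ragged if and only if, for some pair of grid points $c,c'$, it omits $c$ and $c'$ and contains $c+(0,1)$ and $c'+(1,0)$. Let $G$ be saturated on $r$ vertices. For each of the $d^4$ pairs $c,c'$, consider the edges of $G$ whose labels omit $c$ and $c'$. Number the strongly connected components of this subgraph in topological order. In each component, one of the points $c+(0,1)$ and $c'+(1,0)$ is missing from all internal edges, since otherwise some closed walk has a ragged label. Record at each vertex the number of its component and a missing point, the same throughout the component. There are at most $(2r)^r$ ways to do so for each pair.

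Call an edge \emph{consistent} if, for every pair $c,c'$, one of the following holds: its label contains $c$ or $c'$; it increases the component number; or its ends have the same record and its label omits the recorded point. All edges of $G$ are consistent, and the graph of all consistent edges is rejecting. So that graph is $G$, which proves~\eqref{eq:one-level}.

Now let $G$ be saturated for $\calG_{d,k}$. Write $X^{\top}$ for the part of a label $X$ on level $k$, and call an edge \emph{low} if this part is empty. Let $V_1,\dots,V_r$ be the strongly connected components of the subgraph of low edges, in topological order. Extend the low edges inside $V_i$ to a saturated graph $G_i$ for $\calG_{d,k-1}$. (If $k=1$, let $G_i$ be the complete graph with empty labels.)

Form a graph on $[1..r]$ with an edge $(i,X^\top,j)$ for each edge of $G$ with label $X$ from $V_i$ to $V_j$. A closed walk of this graph lifts, using low edges inside the components, to a closed walk of $G$ with the same colors on level $k$. So the graph is rejecting for $\calG_{d,1}$. Extend it to a saturated graph $H$.

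Let $G'$ consist of all edges $(p,X,q)$, with $p\in V_i$ and $q\in V_j$, such that
\begin{itemize}
\item $(i,X^\top,j)\in H$, and
\item if the edge is low, then either $i<j$, or $i=j$ and the edge belongs to $G_i$.
\end{itemize}
A closed walk of $G'$ that meets level $k$ is rejecting because of $H$. Any other closed walk lies within some $G_i$. So $G'$ is rejecting, and since it contains $G$, it equals $G$. Thus $G$ is determined by the ordered partition $V_1,\dots,V_r$, the graph $H$ and the graphs $G_i$.

Iterating, $G$ is determined by $k$ successive refinements of an ordered partition, with one graph $H$ for each block at each step. The partitions are specified by a linear order on the vertices and, for each gap in this order, the step at which it is cut, if any. This gives at most $n!\,(k+1)^n$ choices. A block that does not split at a given step has $M_1(1)=2$ choices of $H$, and this happens at most $nk$ times. A block that splits into $r\ge2$ parts has at most $(2n)^{rd^4}$ choices. Over all splittings we have $\sum(r-1)\le n-1$, and so $\sum r\le2n$. The bound follows.
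\end{proof}

The hard instance for determinization is very simple.

\begin{definition}[Track Automaton]
The \emph{track automaton} for $\calG_{d,k}$ has a set $Q$ of $n$ states, all initial, and the alphabet $Q\times\Gamma$. On the letter $(q,c)$ it has a loop labeled $\{c\}$ at $q$ and a loop labeled $\emptyset$ at every other state.
\end{definition}

\begin{lemma}[Many Deterministic States]
\label{lem:many}
A deterministic Rabin or Streett automaton equivalent to the track automaton has at least $(d/2)^{nk}$ states.
\end{lemma}

\begin{proof}
Whether a word is accepted depends only on its set of recurring letters, so we may speak of accepted sets of letters. Divide the alphabet into $nk$ blocks $\Sigma_1,\dots,\Sigma_{nk}$, one for each state and level, listed in order of nondecreasing level. Each block is a copy of the grid. Put $W_j=\Sigma_1\cup\dots\cup\Sigma_j$. For nonempty $X\subseteq\Sigma_j$,
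\begin{equation}
\label{eq:block}
W_{j-1}\cup X\text{ is accepted}\quad\Longleftrightarrow\quad X\text{ is ragged}.
\end{equation}
Indeed, the track of $\Sigma_j$ sees $X$ on its highest level. Every other track sees either no color or a full grid on its highest level.

Let $\calD$ be the deterministic automaton. A \emph{$j$-trap} is a nonempty set of reachable states of $\calD$ that is closed under the letters of $W_j$ and strongly connected by them. Distinct $j$-traps are disjoint, and from every reachable state some word in $W_j^*$ leads to a $j$-trap. We show by induction that each $j$-trap has at least $(d/2)^j$ states. This is trivial for $j=0$.

Let $P$ be a $j$-trap with $j\ge1$. Form a directed graph whose nodes are the $(j-1)$-traps inside $P$. For $c\in\Sigma_j$, draw an arc labeled $c$ from $P'$ to $P''$ if some word in $cW_{j-1}^*$ leads from a state of $P'$ into $P''$. Every node has an outgoing arc with every label. Take a strongly connected component that no arc leaves, and let $r$ be its number of nodes. It suffices to show that $r\ge d/2$.

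Fix a node $P_0$ of this component and a state $s\in P_0$. Choose a spanning tree of the component directed towards $P_0$, and let $\Lambda$ be the set of labels on its $r-1$ arcs. For every nonempty $X$ with $\Lambda\subseteq X\subseteq\Sigma_j$, the automaton $\calD$ has a closed walk at $s$ that reads exactly the letters of $W_{j-1}\cup X$. To build it, take for each $c\in X$ an arc labeled $c$ out of $P_0$, and return along the tree. Within each $(j-1)$-trap we can move freely using letters of $W_{j-1}$, and within $P_0$ we can read all of those letters.

Suppose that $r<d/2$. Then $\Lambda$ misses some row and some column. Let $X$ and $Y$ be the complements of this row and this column. By~\eqref{eq:block}, their closed walks at $s$ are both rejecting when repeated forever, while their concatenation is accepting. This is impossible in a Rabin automaton. In the Streett case, let $X$ and $Y$ instead be the complements of two distinct points outside $\Lambda$. The two closed walks are then accepting and their concatenation is rejecting, which is again impossible.
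\end{proof}

\begin{theorem}
\label{thm:gap}
Let $d\ge3$, $k=d^5$ and $2\le n\le2^d$. Under the condition $\calG_{d,k}$,
\[
C(n)=2^{\Theta(nk)}\qquad\text{and}\qquad D(n)\ge(d/2)^{nk}=2^{\Omega(nk\lg k)}.
\]
If also $n\le k$, then $D(n)\ge C(n)^{\Omega(\lg\lg C(n))}$. The lower bounds on $D(n)$ hold for determinization into Streett or parity automata as well.
\end{theorem}

\begin{proof}
In this range $2nd^4\lg(2n)\le4nk$, so Lemma~\ref{lem:few} gives $\lg M_k(n)=\Theta(nk)$. Theorem~\ref{thm:complementation} gives the same estimate for $\lg C(n)$. The bound on $D(n)$ is Lemma~\ref{lem:many}, and parity automata are a special case of Rabin automata. If $n\le k$, then $\lg\lg C(n)=O(\lg k)$.
\end{proof}

In~\cite{CZ11a,CZ12} acceptance is defined on states. Call an automaton \emph{state-based} if the label of a transition depends only on its source.

\begin{corollary}
\label{cor:states}
Let $k=d^5$ and $n=2d^7$, with $d$ sufficiently large. Every state-based $\calG_{d,k}$-automaton with $n$ states has a complementary B\"uchi automaton with $2^{O(n^{12/7})}$ states. For one of them, every equivalent deterministic Rabin or Streett automaton has $2^{\Omega(n^{12/7}\lg n)}$ states.
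\end{corollary}

\begin{proof}
We have $n\le2^d$ and $nk=\Theta(n^{12/7})$, so Theorem~\ref{thm:gap} gives the upper bound. For the lower bound, take a set $Q$ of $n/2$ initial states with empty labels. Add one state for each of the $kd^2=n/2$ colors, labeled by that color. Replace the letter $(q,c)$ of the track automaton by two consecutive letters. The first moves $q$ to $c$, the second moves $c$ to $q$, and both fix the other states of $Q$. In a deterministic Rabin or Streett automaton for the new language, compose the transitions on these pairs of letters. This gives one for the track automaton on $Q$ with no more states, and Lemma~\ref{lem:many} applies.
\end{proof}

\section{Upper Bound for Determinization}
\label{sec:upper-bound}

Fix any condition $\calF$ and an $\calF$-automaton $\calA$ with $n\ge2$ states. The plan has three steps. First, Safra's construction can detect the runs whose recurring colors lie in a given union-closed family of accepting sets. Second, we cover $\calF$ by regions, each of which needs only $w$ such families. There may be too many regions to watch all at once. So in the third step we build a deterministic automaton that watches only a few at a time, and that on every accepted word eventually keeps watching a region in which some run is accepting.

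\paragraph{Zielonka Trees.}
The \emph{Zielonka tree} of $\calF$~\cite{Zie98} has its root labeled $\Gamma$. The children of a node with an accepting label are labeled by the maximal rejecting subsets of that label, and vice versa. We call the labels \emph{Zielonka sets}, and refer to nodes by their labels. Every accepting node has a child, since $\emptyset$ is rejecting.

A \emph{pruning} of the subtree below $Z$ keeps all children of each accepting node and at most one child of each rejecting node. Let $\mu(Z)$ be the largest number of leaves of a pruning. This is the memory measure of~\cite{DJW97}. It does not increase down the tree, and at an accepting node it is the sum of its values at the children.

For a saturated family $H$ and a set $X$ of colors, write $X^{-1}H=\{Y\mid X\cup Y\in H\}$ and
\[
\cl_H(X)=\{c\in\Gamma\mid(X\cup\{c\})^{-1}H=X^{-1}H\}.
\]
This set contains $X$, and all sets between $X$ and $\cl_H(X)$ have the same residual. It depends only on $X^{-1}H$. So by Lemma~\ref{lem:saturation}(d) there are at most $M(2)$ pairs $(H,\cl_H(X))$.

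\begin{lemma}
\label{lem:zielonka}
We have $\mu(\Gamma)\le M(1)$, and there are at most $M(2)$ Zielonka sets.
\end{lemma}

\begin{proof}
The rejecting labels on a branch of a pruning form a chain, and hence a rejecting graph on one vertex. Two branches part at an accepting node, through children whose union is accepting. So their graphs are incompatible, which gives the first claim.

Let $Z_0\supset\dots\supset Z_s$ be a branch of the Zielonka tree from the root to a leaf. Take $Z_s$ together with all sets $X$ such that $Z_{j+1}\subsetneq X\subseteq Z_j$ for some rejecting $Z_j$. This is a union-closed family of rejecting sets, and it includes every rejecting label of the branch. Extend it to a saturated family $H$. If $c\notin Z_i$, then $c\in Z_j\setminus Z_{j+1}$ for some $j<i$. Exactly one of $Z_{j+1}$ and $Z_{j+1}\cup\{c\}$ lies in $H$, the other being accepting. As $Z_i\subseteq Z_{j+1}$, this shows $c\notin\cl_H(Z_i)$. Hence $Z_i=\cl_H(Z_i)$, and the second claim follows.
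\end{proof}

The next lemma adapts Safra's determinization of Streett automata~\cite{Saf92}. Its proof is in the appendix.

\begin{lemma}[Monitors]
\label{lem:monitor}
For every union-closed $\calS\subseteq\calF$ there is a deterministic Rabin automaton with $M(n)^{O(1)}$ states and pairs, the \emph{monitor} of $\calS$, with the following property. Let it be started at any time $t$, in a state determined by $S_t$, and let it read $g_t,g_{t+1},\dots$. If it accepts, then $\calA$ accepts $\alpha$. If some run of $\calA$ on $\alpha$ has $\Inf(\varrho)\in\calS$, then it accepts.
\end{lemma}

\begin{definition}[Rank and Region]
The \emph{rank} $\rk(X)$ of $X\subseteq\Gamma$ is the least value of $\lfloor\lg\mu(Z)\rfloor$ over all Zielonka sets $Z\supseteq X$. The \emph{region} of a Zielonka set $Z$ is
\[
\calR_Z=\{X\subseteq Z\mid\rk(X)=\lfloor\lg\mu(Z)\rfloor\}.
\]
\end{definition}

Rank is monotone under inclusion, so $\calR_Z$ is closed under taking supersets within $Z$. Every set belongs to some region.

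\begin{lemma}[Regions]
\label{lem:regions}
The accepting members of $\calR_Z$ are covered by at most $w$ union-closed subfamilies of $\calF$.
\end{lemma}

\begin{proof}
We first show that the rejecting members of $\calR_Z$ are closed under union. Suppose that $X$ and $Y$ are such members and $X\cup Y$ is accepting. Descend from $Z$ to a node that contains $X\cup Y$ but has no child containing it. This node is accepting, and $X$ and $Y$ lie in two different children $R$ and $R'$. Then $\mu(R)+\mu(R')\le\mu(Z)$, so $X$ or $Y$ has rank less than $\lfloor\lg\mu(Z)\rfloor$, a contradiction.

For $B\subseteq Z$, let $B^-$ be the union of the rejecting members of $\calR_Z$ contained in $B$. It is rejecting, possibly empty. Put
\[
\calP(B)=\{X\in\calR_Z\mid X\subseteq B,\ X\not\subseteq B^-\}.
\]
All members of $\calP(B)$ are accepting, and every accepting $A\in\calR_Z$ lies in $\calP(A)$. Among the collections $\calB$ such that the families $\calP(B)$, $B\in\calB$, cover the accepting members of $\calR_Z$, choose one that minimizes $\sum_{B\in\calB}(1+|B|)$. For $B\in\calB$ the family $\calP(B)$ is nonempty, and therefore contains $B$. So $B$ is an accepting member of $\calR_Z$.

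Suppose that two or more pairwise incomparable members of $\calB$ have an accepting union. This union lies in $\calP(B)$ for some $B\in\calB$. So one of the members, say $B'$, satisfies $B'\subsetneq B$ and $B'\not\subseteq B^-$. We have $\calP(B')\subseteq\calP(B)\cup\calP(B'\cap B^-)$, because $(B'\cap B^-)^-\subseteq(B')^-$. Replacing $B'$ by the smaller set $B'\cap B^-$ contradicts minimality.

Hence every antichain in $\calB$ has at most $w$ members. By Dilworth's theorem~\cite{Dil50}, $\calB$ is a union of at most $w$ chains. If $B'\subseteq B$, the union of a member of $\calP(B')$ and a member of $\calP(B)$ lies in $\calP(B)$. So the families $\calP(B)$ along one chain together form a union-closed family.
\end{proof}

\paragraph{Finding a Region.}
The deterministic automaton will search for an accepting loop of the limit graph. The search stays small because we look for a \emph{maximal} accepting loop, and keep a saturated family as evidence of maximality.

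\begin{definition}[Witness]
A \emph{witness of rank $r$} is a tuple $(e,v,A,Z,H,N)$ in which $e=ee$ is a graph on $Q$, $A\in e(v,v)$, $Z$ is a Zielonka set, $A\in\calR_Z$, $\rk(A)=r$, $H$ is a saturated family, $N=Z\cap\cl_H(A)$, and
\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} every set $A'$ with $A\subseteq A'\subseteq N$ is accepting;
\item\label{W2} $A\cup X\in H$ for every $X\in e(v,v)$ with $X\not\subseteq N$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:witness}
Every graph $e=ee$ that is not rejecting is part of a witness.
\end{lemma}

\begin{proof}
Choose $v$ such that $e(v,v)$ has an accepting member, and let $A$ be a maximal one. Choose $Z$ with $A\in\calR_Z$. The family $e(v,v)$ is union-closed, so its members that strictly contain $A$ form a union-closed family of rejecting supersets of $A$. Extend it to a maximal such family $K$, and extend $K$ to a saturated family $H$. By maximality, $K$ is the set of all members of $H$ that contain $A$. Property~\ref{W2} holds because $A\cup X$ belongs to $e(v,v)$ and strictly contains $A$.

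Suppose that some $A'$ with $A\subseteq A'\subseteq N$ is rejecting. The sets $A$ and $A'$ have the same residual in $H$. For $Y\in K$ we have $A\cup Y=Y\in H$, so $A'\cup Y\in H$, and hence $A'\cup Y\in K$. Thus $K\cup\{A'\}$ is union-closed, and $A'\in K$ by maximality. Equality of the residuals now gives $A\in H$, although $A$ is accepting.
\end{proof}

There are too many graphs for an automaton to store $e$, so we store only its class under a congruence. Fix $N$ and $H$. For a family $\calX$, let $\calX^\out$ consist of its members that are not contained in $N$. The \emph{signature} of $\calX$ has three components: one bit telling whether $\calX$ has a member contained in $N$, the residual $\calX^{-1}H$, and the residual $(\calX^\out)^{-1}H$. There are at most $2M(2)^2$ signatures. Equality of signatures is preserved by unions and products of families, because the product is commutative and
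\begin{gather*}
(\calX\cup\calY)^{-1}H=\calX^{-1}H\cap\calY^{-1}H,\qquad
(\calX\calY)^{-1}H=\calY^{-1}(\calX^{-1}H),\\
(\calX\calY)^\out=\calX^\out\calY\cup\calX\calY^\out .
\end{gather*}
Write $g\equiv_{N,H}g'$ if $g(p,q)$ and $g'(p,q)$ have the same signature for all $p,q\in Q$. This is a congruence on the monoid of graphs, with at most $(2M(2)^2)^{n^2}$ classes.

\begin{definition}[Stack]
Let $(e_i,v_i,A_i,Z_i,H_i,N_i)$, $i\in[1..m]$, be witnesses of rank $r$, where $m\ge0$. Let $\equiv_i$ be the intersection of the congruences $\equiv_{N_j,H_j}$ for $j\le i$, and let $E_i$ be the $\equiv_i$-class of $e_i$. The $i$-th \emph{guess} is $h_i=(Z_i,H_i,N_i,E_i)$. A graph $g$ \emph{fits} $h_i$ if $agb\in E_i$ for some graphs $a$ and $b$. A sequence of guesses $h_1,\dots,h_m$ is a \emph{stack of rank $r$} if it arises in this way from witnesses such that
\begin{enumerate}[label=(S\arabic*)]
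\item\label{S1} $e_{i+1}$ fits $h_i$ for all $i<m$;
\item\label{S2} $A_j\not\subseteq Z_i$ for all $i<j$.
\end{enumerate}
\end{definition}

Whether $g$ fits $h_i$ depends only on its $\equiv_i$-class. Every prefix of a stack is a stack. The following lemma is the main step of the proof.

\begin{lemma}[Short Stacks]
\label{lem:stack}
A stack has at most $nw$ entries.
\end{lemma}

\begin{proof}
Take witnesses for a stack of length $m\ge1$. By~\ref{S1} there are graphs $a_i,b_i$ with $a_ie_{i+1}b_i\equiv_ie_i$. Define
\[
x_m=y_m=e_m,\qquad x_i=e_ia_ix_{i+1},\qquad y_i=y_{i+1}b_ie_i\qquad(i<m),
\]
and put $f_i=y_ix_i$ for all $i$. Clearly $e_ix_i=x_i$. Since $\equiv_{i+1}$ refines $\equiv_i$, downward induction gives
\begin{equation}
\label{eq:xy}
x_iy_i\equiv_ie_i .
\end{equation}
For $i<j$ we can write $x_i=zx_j$, and then $x_if_j=z(x_jy_j)x_j\equiv_jze_jx_j=x_i$. In particular,
\begin{equation}
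\label{eq:absorb}
x_if_j\equiv_ix_i\qquad(i<j).
\end{equation}

The family $e_i(v_i,v_i)$ has the member $A_i\subseteq N_i$. By~\eqref{eq:xy}, the family $(x_iy_i)(v_i,v_i)$ also has a member contained in $N_i$. So there are a state $u_i$ and edges $(v_i,P_i,u_i)\in x_i$ and $(u_i,P_i',v_i)\in y_i$ with $P_i,P_i'\subseteq N_i$. Since $e_ix_i=x_i$, we may assume that $A_i\subseteq P_i$. Put $A_i'=P_i\cup P_i'$. This set is accepting by~\ref{W1}, and it belongs to $f_i(u_i,u_i)$.

Let $i<j_1<\dots<j_s$, with $s\ge1$, be indices such that $u_i=u_{j_1}=\dots=u_{j_s}$. The graph $g=x_if_{j_1}\cdots f_{j_s}y_i$ has a loop at $v_i$ with the label
\[
U=A_i'\cup A_{j_1}'\cup\dots\cup A_{j_s}'.
\]
By~\ref{S2}, $U\not\subseteq N_i$. By~\eqref{eq:xy} and~\eqref{eq:absorb}, $g\equiv_ie_i$. Property~\ref{W2} says that $A_i$ belongs to the third component of the signature of $e_i(v_i,v_i)$ with respect to $N_i$ and $H_i$. The same is therefore true of $g(v_i,v_i)$, and so $U=A_i\cup U\in H_i$. Hence $U$ is rejecting.

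Thus, among the indices $i$ that share a value of $u_i$, the sets $A_i'$ are accepting and every union of two or more of them is rejecting. There are at most $w$ such indices for each of the $n$ states.
\end{proof}

\begin{theorem}
\label{thm:determinization}
For every condition and every $n\ge2$,
\[
D(n)\le2^{O(\lg^4C(n))},
\]
and $C(n)^{O(1)}$ Rabin pairs suffice. If the condition is closed under union, then $D(n)\le C(n)^{O(1)}$. The constants do not depend on the condition.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complementation} it suffices to prove the bounds with $M(n)$ in place of $C(n)$. The union-closed case is Lemma~\ref{lem:monitor} with $\calS=\calF$. In general we build a deterministic Rabin automaton $\calD_r$ for each integer $r$ with $0\le r\le\lg M(1)$. We then take their product, which accepts when some component does.

\emph{Construction.}
For each stack of rank $r$, fix a cyclic order on the guesses that extend it to a longer stack. Also fix one way of completing it to a stack that cannot be extended, which exists by Lemma~\ref{lem:stack}. A state of $\calD_r$ consists of $S_t$, a stack $h_1,\dots,h_m$ of rank $r$ that cannot be extended, and the following data for each position $i$:
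\begin{itemize}
\item the $\equiv_i$-class of the product of the graphs read since $h_i$ was installed;
\item the states of the monitors of the at most $w$ families that Lemma~\ref{lem:regions} provides for $\calR_{Z_i}$, started when $h_i$ was installed.
\end{itemize}
The initial stack is the completion of the empty stack. On each letter all components are updated. If some product then fails to fit its guess, let $i$ be the least such position. The automaton discards the entries from position $i$ on, together with their data. At position $i$ it installs the next guess in the cyclic order for $h_1,\dots,h_{i-1}$, and then it completes the stack.

The automaton accepts if some monitor is never discarded and accepts. This is a Rabin condition. Take one pair for each position $i$, Zielonka set $Z$, monitor for $\calR_Z$ and pair of that monitor. To the set that must be visited finitely often, add all transitions on which position $i$ is installed, is discarded, or does not hold $Z$.

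\emph{Correctness.}
By Lemma~\ref{lem:monitor}, each $\calD_r$ accepts only words accepted by $\calA$. Conversely, let $\alpha$ be accepted, and let $e$ be a limit graph with times $t_0<t_1<\cdots$. Lemma~\ref{lem:witness} gives a witness $(e,v,A,Z,H,N)$. Its rank $r$ is at most $\lg M(1)$ by Lemma~\ref{lem:zielonka}. In the run of $\calD_r$, let $s\ge0$ be the largest number such that from some time on the first $s$ positions are occupied and never discarded. Let $h_1,\dots,h_s$ be their final contents. If $s>0$, then $e$ fits $h_s$, because the product kept for $h_s$ always fits and eventually has $e$ as a factor.

Suppose that $A\not\subseteq Z_i$ for all $i\le s$. Then our witness satisfies~\ref{S1} and~\ref{S2}, so it yields a guess $h$ that extends $h_1,\dots,h_s$. Position $s+1$ is therefore eventually always occupied. By the choice of $s$ it advances through its cyclic order forever, so $h$ is installed at some time $t\ge t_0$. Every product $g[t,t')$ is a factor of $g[t_0,t_j)=e$ for large $j$, and so it fits $h$. Thus $h$ is never discarded, contrary to the choice of $s$.

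Hence $A\subseteq Z_i$ for some $i\le s$. Since $\rk(A)=r=\lfloor\lg\mu(Z_i)\rfloor$, the set $A$ is an accepting member of $\calR_{Z_i}$. By~\ref{L1} some run has $\Inf(\varrho)=A$, so one of the monitors at position $i$ accepts.

\emph{Size.}
Put $L=\lg M(n)$. Lemma~\ref{lem:saturation}(b) gives $nw\le2L$ and $1\le\lg M(2)\le3L/n$. So there are $O(L/n)$ ranks, and each stack has at most $2L$ entries. A class of $\equiv_i$ takes $O(nw\cdot n^2\lg M(2))=O(nL^2)$ bits. The triple $(Z_i,H_i,N_i)$ takes $O(\lg M(2))$ bits, and the monitors at one position take $O(wL)=O(L^2)$ bits. A state of the product therefore takes
\[
O(L/n)\cdot2L\cdot O(nL^2)=O(L^4)
\]
bits. The numbers of ranks, positions, Zielonka sets, monitors per region and pairs per monitor are each $M(n)^{O(1)}$, and hence so is the total number of pairs.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Under any Muller condition that rejects the empty set, the cost of complementation is polynomially related to the number of saturated graphs. Determinization into Rabin automata has polynomially related cost when the condition is closed under union, but not in general. The largest possible ratio $\lg D/\lg C$ lies between $\Omega(\lg\lg C)$ and $O(\lg^3C)$. We have not determined its order.

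Two restrictions should be kept in mind. First, the lower bound of Theorem~\ref{thm:complementation} lets a run wait on uncolored loops, and it can fail if the empty set is accepting. The co-B\"uchi condition has at least $n!$ saturated graphs, yet it admits complementation with $2^{O(n)}$ states. Second, Theorem~\ref{thm:gap} concerns Rabin, Streett and parity outputs. The language of the track automaton depends only on the recurring letters, so a deterministic automaton with an arbitrary Muller condition on its transitions recognizes it with one state. We leave open whether another condition separates complementation from determinization into that model.

\begin{thebibliography}{99}

\bibitem{BLO12} S.~Breuers, C.~L\"oding, and J.~Olschewski. Improved Ramsey-based B\"uchi complementation. In \emph{FoSSaCS}, 2012.

\bibitem{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

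\bibitem{CZ11a} Y.~Cai and T.~Zhang. A tight lower bound for Streett complementation. arXiv:1102.2963, 2011.

\bibitem{CZ11b} Y.~Cai and T.~Zhang. Tight upper bounds for Streett and parity complementation. arXiv:1102.2960, 2011.

\bibitem{CZ12} Y.~Cai and T.~Zhang. Can nondeterminism help complementation? In \emph{GandALF}, 2012. arXiv:1110.5942.

\bibitem{CZL09} Y.~Cai, T.~Zhang, and H.~Luo. An improved lower bound for the complementation of Rabin automata. In \emph{LICS}, 2009.

\bibitem{Cas22} A.~Casares. On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions. In \emph{CSL}, 2022. arXiv:2105.12009.

\bibitem{CCL22} A.~Casares, T.~Colcombet, and K.~Lehtinen. On the size of good-for-games Rabin automata and its link with the memory in Muller games. In \emph{ICALP}, 2022. arXiv:2204.11333.

\bibitem{CO22} A.~Casares and P.~Ohlmann. Characterising memory in infinite games. arXiv:2209.12044, 2022.

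\bibitem{CFGO22} T.~Colcombet, N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann. The theory of universal graphs for infinite duration games. \emph{Logical Methods in Computer Science}, 18(3), 2022. arXiv:2104.05262.

\bibitem{CZd09} T.~Colcombet and K.~Zdanowski. A tight lower bound for determinization of transition labeled B\"uchi automata. In \emph{ICALP}, 2009.

\bibitem{Con71} J.~H. Conway. \emph{Regular Algebra and Finite Machines}. Chapman and Hall, 1971.

\bibitem{Dil50} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51:161--166, 1950.

\bibitem{DJW97} S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz. How much memory is needed to win infinite games? In \emph{LICS}, 1997.

\bibitem{HLS24} V.~Havlena, O.~Leng\'al, and B.~\v{S}mahl\'ikov\'a. Complementation of Emerson-Lei automata (technical report). arXiv:2410.11644, 2024.

\bibitem{Lod99} C.~L\"oding. Optimal bounds for transformations of $\omega$-automata. In \emph{FSTTCS}, 1999.

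\bibitem{Mic88} M.~Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.

\bibitem{Saf88} S.~Safra. On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.

\bibitem{Saf92} S.~Safra. Exponential determinization for $\omega$-automata with strong-fairness acceptance condition. In \emph{STOC}, 1992.

\bibitem{Sch09a} S.~Schewe. B\"uchi complementation made tight. In \emph{STACS}, 2009. arXiv:0902.2152.

\bibitem{Sch09b} S.~Schewe. Tighter bounds for the determinisation of B\"uchi automata. In \emph{FoSSaCS}, 2009.

\bibitem{SV14} S.~Schewe and T.~Varghese. Tight bounds for complementing parity automata. arXiv:1406.1090, 2014.

\bibitem{Yan06} Q.~Yan. Lower bounds for complementation of $\omega$-automata via the full automata technique. In \emph{ICALP}, 2006. arXiv:0802.1226.

\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science}, 200:135--183, 1998.

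\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

It remains to prove Lemma~\ref{lem:monitor}. The construction is that of Safra~\cite{Saf92}, with a pruning of the Zielonka tree in place of the list of Streett pairs, and with nodes named by position as in~\cite{Sch09b}. We give the details because we need its size in terms of $M(n)$.

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
Prune the Zielonka tree as follows. If a rejecting node $R$ contains members of $\calS$, their union is accepting, and we keep one child of $R$ that contains this union. Otherwise we keep no child of $R$. Call the result $T$, and order the children of each node. By Lemma~\ref{lem:zielonka}, $T$ has at most $M(1)$ leaves and at most $M(2)$ nodes on a branch. So $|T|\le M(2)^2$.

\emph{States.}
A state of the monitor is a tree of \emph{cells}. Each cell has a \emph{type}, which is a node of $T$, and holds a nonempty set of states of $\calA$. If a cell has children, their sets partition its set. The root has type $\Gamma$ and holds $S_t$. (If $S_t$ is empty, so is the tree.) The children of a cell are constrained as follows.
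\begin{itemize}
\item A cell of rejecting type $R$ has no children if $R$ is a leaf of $T$. Otherwise it has one or more children, ordered by age, whose type is the child of $R$ in $T$.
\item Let $B$ be an accepting node with children $R_1,\dots,R_\ell$. A cell of type $B$ has at most one child of each type $R_i$, said to be in \emph{phase} $i$. It may also have children of type $B$, ordered by age and said to be in phase $\ell+1$. At least one child is in a phase $i\le\ell$.
\end{itemize}
A new cell is always created together with a chain of descendants that hold the same set and follow the leftmost branch of $T$ below its type. The monitor starts with a new root.

\emph{Transitions.}
On reading $g_t$, the root receives the set $S_{t+1}$. The existing cells are then processed from the top down. Once a cell $u$ with children has received its new set, each state $q$ of this set is passed to a child.
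\begin{enumerate}
\item Suppose that $u$ has rejecting type and its children have type $B$. Then $q$ goes to the oldest child from whose old set $g_t$ has an edge to $q$ with label contained in $B$. The states for which there is no such child form one new youngest child.
\item Suppose that $u$ has accepting type $B$. Consider an edge $(p,X,q)\in g_t$ with $X\subseteq B$ and with $p$ in the old set of a child $u'$ in phase $i$. Through this edge $u'$ \emph{offers} phase $i$ to $q$ if $X$ is contained in the type of $u'$, and offers phase $i+1$ otherwise. The state $q$ takes the highest phase offered.

If this phase is $i\le\ell$, then $q$ goes to the child in phase $i$, which is created if absent. If it is $\ell+1$, then $q$ goes to the oldest child in phase $\ell+1$ that made it an offer. The remaining states of phase $\ell+1$ form one new youngest child. However, if all states take phase $\ell+1$, then $u$ \emph{flashes}, and its descendants are replaced by those of a new cell.
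\end{enumerate}
A child that receives no state is deleted with its descendants. An existing cell of accepting type $B$ receives a state only through an edge from its old set with label contained in $B$. So in the second rule every state has an offer.

\emph{Acceptance.}
The monitor accepts if some cell survives forever and flashes infinitely often. The \emph{address} of a cell lists, for each cell on the path to it from the root, its type and its number of older siblings of the same type. These numbers can only decrease, so the address of a surviving cell is eventually constant. Acceptance is thus a Rabin condition with one pair per address. The pair requires that on all but finitely many transitions the address is held by the same cell before and after, and that this cell flashes infinitely often.

\emph{Soundness.}
Suppose that a cell of type $B$ survives forever and flashes infinitely often. After a flash all its states are in phase $1$. By induction on time, a state that takes phase $i$ is reached from the set held at the previous flash by a path whose label is contained in $B$ and in none of $R_1,\dots,R_{i-1}$. At the next flash this holds for every state of the cell with $i=\ell+1$. All states in cells are reachable. So K\"onig's lemma gives a run $\varrho$ such that $\Inf(\varrho)$ is contained in $B$ and in none of $R_1,\dots,R_\ell$. These are all the maximal rejecting subsets of $B$, so the run is accepting.

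\emph{Completeness.}
Let $\varrho$ be a run with $X=\Inf(\varrho)\in\calS$. From some time on, all its labels are contained in $X$. Say that $\varrho$ \emph{settles} in a cell if the cell survives forever and eventually always holds the current state of $\varrho$. The run settles in the root, whose type contains $X$.

Suppose that it settles in a cell $u$ whose type contains $X$, and that $u$ flashes only finitely often. We show that it settles in a child whose type contains $X$. If the type of $u$ is rejecting, then by the choice of $T$ its children have a type $B\supseteq X$. Eventually the run can change child only by moving to an older one, so it settles in one of them. If the type of $u$ is accepting, the phase of the run is eventually nondecreasing, and hence eventually equal to some $i$. If $i\le\ell$, the run settles in the child in phase $i$, and $X\subseteq R_i$, since otherwise phase $i+1$ would be offered. If $i=\ell+1$, the run again moves only to older children, and settles in one that has the same type as $u$.

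The depth of the trees is bounded, as the count below shows. So this descent ends at a surviving cell that flashes infinitely often.

\emph{Size.}
A tree of cells has at most $n$ leaves. Cutting it below every cell with two or more children leaves at most $2n$ paths. A cell of the same type as its parent has a sibling. So the types along each of these paths follow a downward path in $T$, which is determined by its two ends. The state is then specified by the ordered tree formed by the paths, the end types of each path, and the leaf (if any) holding each state of $\calA$. There are at most $2^{O(n)}|T|^{4n}(n+1)^n$ possibilities. This is $M(n)^{O(1)}$, because Lemma~\ref{lem:saturation}(b) gives $M(2)^n\le M(n)^3$ and $n^n\le(n!)^2\le M(n)^2$. Each tree has at most $2n|T|$ cells, so the number of addresses is also $M(n)^{O(1)}$.
\end{proof}

\end{document}
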